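# Tight inapproximability of order-agnostic product-formula compilation with all-to-all connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Trotter step is a product of Pauli rotations, and a compiler is often free to choose their order. Trenkwalder, Scerri, O'Brien and Dunjko formalized the search for the cheapest sequence of basis changes as gate set conversion. We determine how well this problem can be approximated with all-to-all connectivity, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For $k$-local terms on $Q$ qubits, the threshold is $\Theta(k)$ for every $k$ from a large constant up to $Q^{1-\varepsilon}$. The textbook CNOT ladder is therefore an optimal approximation algorithm up to a constant depending only on $\varepsilon$. The hardness survives arbitrary two-qubit basis changes and any number of ancillas. For commuting terms without ancillas, neither gate count nor depth can be approximated within $Q^{1-\varepsilon}$. The same holds for the size of parity networks, whose hardness was left open by Amy, Azimzadeh and Mosca. On a square lattice we obtain the factor $Q^{1/2-\varepsilon}$ for the gate count. Our results do not cover the line.

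## 1 Introduction

Product formulas simulate a Hamiltonian $\mathcal H=\sum_j\omega_jP_j$ by repeating the step

$$e^{-it\mathcal H}\approx\prod_j e^{-it\omega_jP_j},$$

where the $P_j$ are Pauli strings [2]. Each factor becomes a single-qubit rotation after a Clifford change of basis. The usual choice, a ladder of CNOT gates, costs $O(k)$ gates for a string of weight $k$ [3]. Compilers save gates by reordering the factors and sharing basis changes between them. They use travelling-salesperson tours [4], simultaneous diagonalization [5], greedy searches over Clifford frames [6, 7] and reinforcement learning [1].

Trenkwalder et al. [1] asked how hard this order-agnostic problem is and how much an optimal solution gains. They proved that exact optimization is NP-hard when the set of allowed gates is part of the input. For the usual gates and diagonal terms, the problem is parity network synthesis. Amy, Azimzadeh and Mosca [8] proved two variants NP-complete and left the unrestricted ancilla-free problem open (see also [7, 9]). Synthesis of one prescribed operator is now known to be NP-complete for CNOT circuits [10, 11] and Clifford circuits [12], and APX-hard in the first case [10]. Stronger inapproximability is known for gate sets whose circuits are already hard to test for equivalence [13], whereas a conversion is easy to verify. None of these results excludes an efficient Trotter compiler that always comes within a factor of two of the optimum.

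In this work we show that, with all-to-all connectivity and unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient compiler has a substantially better guarantee than the ladder. For $k$ between a large constant and $Q^{1-\varepsilon}$, it is hard to tell whether $k$-local terms need $O(1)$ or $\Omega(k)$ gates each. For commuting terms of unrestricted weight and no ancillas, it is hard to tell $Q^{\varepsilon}$ gates per term from $Q^{1-\varepsilon}$. We also show, unconditionally and in the same range of $k$, that the freedom to reorder can be worth the full factor $\Theta(k)$.

The obstacle is that such a reduction must prove a large lower bound on an all-to-all circuit. Counting whole circuits does not work, because our easy and hard instances contain the same amount of randomness. We count short stretches of a circuit. The gates in a stretch determine all commutation relations and linear relations among the terms executed in it, whatever happened earlier. We arrange that a satisfying assignment groups the terms so that these relations are simple. Without one, every large group has relations that no short stretch can produce.

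Several ingredients have precedents. Cutting a computation into stretches is standard in time-space and input-output lower bounds [14]. Reductions that add random data and then count circuits appear in [15]. We use the consistency graph of [16], random products as in [17], and permutations of colours as in [18, 19]. The encoding of satisfiability by rank-one matrices is also standard [20].

Sec. 2 defines the problem, Sec. 3 states the results and sketches their proofs, and Sec. 4 discusses their limits. The appendices contain the full proofs.

## 2 Gate set conversion

We take the gates and native strings of [1], but allow two-qubit gates between any two qubits. The *mapping gates* are $H$, $S$, CNOT and SWAP. The *native strings* are $Z_i$ and $Z_iZ_{i+1}$. Signs of Pauli strings are ignored.

**Definition 1 (Gate set conversion, GSC).** Let $T$ be a set of non-identity Pauli strings on $Q$ qubits, called targets. A sequence $g_1,\dots,g_\ell$ of mapping gates *resolves* $P$ at time $t$ if $U_tPU_t^\dagger$ is native, where $U_t=g_t\cdots g_1$ and $U_0=I$. We write $\mathrm{opt}(T)$ for the length of a shortest sequence that resolves every target.

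Inserting a native rotation when each target is resolved, and undoing the sequence at the end, gives a Trotter step in some order. In the depth version, gates are arranged in layers on disjoint qubits and targets are resolved between layers. We call $T$ *$k$-local* if all its strings have weight at most $k$.

### 2.1 Individual conversion

The ladder turns a string of weight at most $k$ into a single $Z_i$ using at most $2k$ single-qubit gates and $k-1$ CNOTs, and then undoes these gates. It spends at most $6k$ gates per non-native target.

A gate meets at most six native strings, so it resolves at most six new targets. The ladder is therefore a $36k$-approximation. Similarly, a layer resolves fewer than $2Q$ targets, so arranging the CNOTs in a binary tree gives an $O(Q\log Q)$-approximation for depth.

### 2.2 Relaxed conversion

Our lower bounds hold in a much more permissive model.

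**Definition 2.** A *relaxed conversion* acts on the $Q$ qubits and some ancillas. It starts with an arbitrary unitary $U_0$, free of charge, and continues with arbitrary one- and two-qubit gates. Let $U_t$ be the product up to time $t$. A target $P$ is resolved at time $t$ if $U_t(P\otimes Z')U_t^\dagger$ acts on at most two qubits, for some string $Z'$ of $Z$'s and identities on the ancillas. Only two-qubit gates are counted. We write $\mathrm{opt}_0(T)$ for the minimum cost without ancillas and $\mathrm{opt}_\infty(T)$ for the minimum with any number of them.

The factor $Z'$ accounts for ancillas prepared in $|0\rangle$, and $U_0$ allows any change of encoding. Clearly

$$\mathrm{opt}_\infty(T)\le\mathrm{opt}_0(T)\le\mathrm{opt}(T).$$

## 3 Computational complexity

Throughout, $\varphi$ is a Boolean circuit whose satisfiability is to be decided.

**Theorem 1 (Local targets).** *For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ and a randomized algorithm with the following property. Given $\varphi$ and integers $Q\ge(|\varphi|+2)^C$ and $C\le k\le Q^{1-\varepsilon}$, it outputs in time $\mathrm{poly}(Q)$ a $k$-local target set $T$ on $Q$ qubits. With probability at least $3/4$, the set $T$ is nonempty and:*

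- *if $\varphi$ is satisfiable, then $\mathrm{opt}(T)\le C|T|$;*
- *if $\varphi$ is unsatisfiable, then $\mathrm{opt}_\infty(T)\ge ck|T|$.*

*Proof sketch.* We attach Pauli strings to the vertices of a graph so that they anticommute along a sparse random subset of its edges. Each target is a product of $O(\log k)$ such strings. If $\varphi$ is satisfiable, the graph splits into six independent sets. The targets then fall into large commuting batches, and the cost of diagonalizing a batch is shared among its members. Otherwise, every large group of targets involves too many vertices to avoid the edges. Its commutation matrix then reveals many random bits, which a short stretch of gates cannot encode. See Appendices A and B.

**Theorem 2 (Commuting targets).** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and a randomized algorithm with the following property. Given $\varphi$ and $Q\ge(|\varphi|+2)^C$, it outputs in time $\mathrm{poly}(Q)$ an integer $m$ and a set $T\subseteq\{I,Z\}^{\otimes Q}$ with $|T|\le m$. With probability at least $3/4$:*

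- *if $\varphi$ is satisfiable, then some CNOT circuit with at most $mQ^{\varepsilon}$ gates and depth at most $mQ^{\varepsilon-1}$ turns every target into a single $Z_i$ at some time, and implements the identity overall;*
- *if $\varphi$ is unsatisfiable, then $\mathrm{opt}_0(T)\ge mQ^{1-\varepsilon}$.*

*Proof sketch.* We choose sparse vectors in a space of dimension slightly above $Q$ and map them randomly into $\mathbb F_2^Q$. If $\varphi$ is satisfiable, they lie in a few subspaces of dimension slightly below $Q$. Each subspace fits into the register, and after one change of basis its targets are sparse again. Otherwise, every $11Q$ vectors span too many dimensions to fit. The random map then creates linear relations that a short stretch cannot produce. See Appendices A and C. This proof does not use the PCP theorem.

An *$f$-approximation* is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a number between the optimum and $f$ times the optimum.

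**Corollary 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix $\varepsilon\in(0,1)$.*

1. *There are $c',C>0$, depending only on $\varepsilon$, such that $k$-local GSC has no $c'k$-approximation. This holds for every fixed $k\ge C$, and for every polynomial-time computable $k(Q)$ with $C\le k(Q)\le Q^{1-\varepsilon}$ for large $Q$. It also holds for every cost between $\mathrm{opt}_\infty$ and $\mathrm{opt}$.*
2. *Without ancillas, GSC has no $Q^{1-\varepsilon}$-approximation for gate count or for depth, even on diagonal targets. Neither does the minimum size of a parity network, nor the minimum CNOT count of a $\{\mathrm{CNOT},R_Z\}$ circuit equivalent to a given one.*
3. *If two-qubit gates are confined to connected coupling graphs of diameter $\Delta(Q)$, the ancilla-free gate count has no $Q^{1-\varepsilon}/\Delta(Q)$-approximation. On square lattices it has no $Q^{1/2-\varepsilon}$-approximation.*

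*Proof.* Part 1 follows from Theorem 1. For the other parts, apply Theorem 2 with $\varepsilon/3$.

A layer contains at most $Q/2$ two-qubit gates, so the gap in size gives the gap in depth. A parity network for $T$ is a CNOT circuit in which every target becomes a single $Z_i$, so its minimum size has the same gap. Now let $\chi_P(x)\in\{0,1\}$ be the parity measured by $P$, and consider

$$|x\rangle\mapsto\exp\Big(\tfrac{2\pi i}{3}\sum_{P\in T}\chi_P(x)\Big)|x\rangle .$$

The CNOTs of any $\{\mathrm{CNOT},R_Z\}$ circuit for this unitary form a parity network for $T$ [8, Props. 2.4–2.7]. Conversely, the circuit of Theorem 2 implements it once rotations are inserted. This proves part 2.

For part 3, each CNOT can be routed with $O(\Delta)$ gates, while restricting the connectivity preserves the lower bound. ∎

The construction also measures the value of the ordering freedom itself. By Sec. 2.1, any order can be followed with $6k|T|$ gates, so the following gap is the largest possible for sets of cost $\Theta(|T|)$.

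**Theorem 3 (Gain from reordering).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, whenever $C\le k\le Q^{1-\varepsilon}$, some nonempty $k$-local set $T$ on $Q$ qubits has the following two properties. First, $\mathrm{opt}(T)\le C|T|$. Second, for all but a fraction $2^{-\sqrt Q}$ of the orderings of $T$, every relaxed conversion that resolves the targets in exactly that order costs at least $ck|T|$.*

## 4 Discussion

With all-to-all connectivity, these results answer the two questions of [1] in the worst case. For large $k\le Q^{1-\varepsilon}$, an optimal order can save a factor $\Theta(k)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient compiler, learned or hand-designed, can guarantee more than a constant-factor improvement on the ladder's approximation ratio. A better guarantee must use structure in the Hamiltonian beyond its locality.

The results have four limits. The reductions are randomized. The constants are large, so nothing follows for small $k$ or for the instance sizes tested in [1]. The lower bounds concern circuits that apply each rotation in some basis, and not arbitrary circuits for $e^{-it\mathcal H}$. Finally, Corollary 1(3) is vacuous on a line, the architecture used in the experiments of [1]. We leave open whether a polynomial factor is NP-hard there.

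## Appendix A: Short stretches of a circuit

The *pattern* of a list $P_1,\dots,P_\rho$ of Pauli strings consists of two objects:

- its *commutation matrix*, the binary matrix that records which pairs anticommute;
- its *relation space*, the set of $b\in\mathbb F_2^\rho$ for which $\prod_jP_j^{b_j}$ is a multiple of the identity.

A *stretch* is a consecutive part of a gate sequence.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $L,\rho\ge1$ there is a family $\mathcal F(L,\rho)$ of at most $\sigma^{C_0\sigma}$ patterns, where $\sigma=L+\rho$. If each of $\rho$ Pauli strings, on any number of qubits, is conjugated to an operator on at most two qubits at some time in a stretch with at most $L$ two-qubit gates, then their pattern lies in $\mathcal F(L,\rho)$.*

*Proof.* Conjugate the strings by the circuit preceding the stretch, and call the results $A_1,\dots,A_\rho$. This preserves the pattern.

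A single-qubit gate can be moved past a later two-qubit gate by changing that gate, and it does not change the support of an operator. We may therefore write $A_j=V_j^\dagger O_jV_j$. Here $O_j$ is a two-qubit Hermitian involution, and $V_j$ is the product of the first $\ell_j$ gates in one sequence of $L$ two-qubit unitaries.

At most $2\sigma$ qubits are involved, so we may work on exactly $2\sigma$ qubits. There are at most $(2\sigma)^{2\sigma}(L+1)^\rho$ choices for the supports of the gates and of the $O_j$, and for the $\ell_j$. Fix one choice.

The gates and the $O_j$ are described by $v=32\sigma$ real parameters. Let $\mathcal V\subseteq\mathbb R^v$ be the set on which the gates are unitary, the $O_j$ are Hermitian involutions, and

$$\|A_iA_j-A_jA_i\|_F^2\;\|A_iA_j+A_jA_i\|_F^2=0\quad\text{for all }i,j.$$

These are polynomial equations of degree at most $D=16\sigma$. By Milnor's theorem [21], such a set has at most $D(2D-1)^{v-1}$ connected components.

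On $\mathcal V$, every word in the $A_j$ squares to $\pm I$, so its trace is a Gaussian integer. By continuity this trace is constant on each component. The traces determine the pattern: the sign of $\mathrm{tr}(A_iA_jA_iA_j)$ gives the commutation matrix, and a word is scalar exactly when its trace has modulus $2^{2\sigma}$. Each component thus contributes one pattern. ∎

## Appendix B: Local targets

### B.1 The graph

We use the following consequence of the PCP theorem [19]. For some $\delta\in(0,1)$, there is a polynomial-time map from $\varphi$ to a 5-regular graph $G_0$. If $\varphi$ is satisfiable, $G_0$ is 3-colourable. Otherwise, every 3-colouring leaves at least a fraction $\delta$ of its edges monochromatic.

Define a graph $G$ whose vertices are the pairs consisting of an edge of $G_0$ and one of the six proper colourings of its endpoints. Two vertices are adjacent if they give some vertex of $G_0$ different colours. The degrees are at most $53$. Let $n$ be the number of vertices and $\alpha(G)$ the independence number.

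- The six vertices belonging to one edge form a clique, so $\alpha(G)\le n/6$.
- If $\varphi$ is satisfiable, the six permutations of a proper colouring partition $G$ into six independent sets of size $n/6$.
- Otherwise $\alpha(G)\le(1-\delta)n/6$, since an independent set defines a consistent partial colouring.

Put $\eta=\varepsilon/8$. Taking disjoint copies, we may assume $Q^\eta\le n\le2Q^\eta$. Let $B=\lfloor Q^{1-4\eta}\rfloor$ and $N=nB$. Let $G'$ be the graph on $V=V(G)\times[B]$ in which two vertices are adjacent when their first entries are. Fix a linear order on $V$.

**Claim 1.** *A set of at least $\alpha(G)B+\lambda N$ vertices spans at least $\lambda NB$ edges of $G'$.*

*Proof.* Let $f_v$ be the fraction of $\{v\}\times[B]$ in the set. Select each vertex $v$ of $G$ independently with probability $f_v$. Deleting one endpoint of every selected edge leaves an independent set. Taking expectations gives

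$$\sum_{uv\in E(G)}f_uf_v\ge\sum_vf_v-\alpha(G)\ge\lambda n .$$

Multiply by $B^2$. ∎

### B.2 The reduction

Put $\beta=(1-\delta/2)/6$. Fix $\theta\in(0,1/2]$ such that $\kappa=6\beta^{1-\theta}<1$, and let $C_1=3/\ln(1/\kappa)$. Set

$$r=\lceil C_1\ln k\rceil,\qquad w=\lceil k^\eta\rceil,\qquad R=wN,$$

$$M=6^rkR,\qquad m=36^rk^2rR,\qquad p=\frac{k}{10^4rB}.$$

Then $\kappa^r\le k^{-3}$ and $p\le Q^{-\varepsilon/2}$. Both $M/N$ and $m/N$ are $k^{O(1)}$.

Constants in this appendix depend only on $\varepsilon$, and the lower bound $C$ on $k$ is chosen last. "With high probability" means with probability tending to $1$ as $C$ grows.

**Algorithm 1.**

1. For each side $h\in\{1,2\}$, allocate $r$ registers $(h,i)$ with qubits indexed by $V$, and $R$ *carrier* qubits. This uses $2rN+2R\le Q$ qubits.
2. For each register $(h,i)$ and each edge $uv$ of $G'$, draw an independent bit $\xi^{h,i}_{uv}$ that equals $1$ with probability $p$. Set $\xi^{h,i}_{uv}=0$ for all other pairs. On that register define
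$$D^{h,i}_u=Z_u\prod_{v<u,\ \xi^{h,i}_{uv}=1}X_v .$$
3. For each *label* $a\in[M]$, draw an independent uniform tuple $x^a\in V^r$. Assign a carrier index $c(a)\in[R]$ deterministically, so that each index receives $6^rk$ labels. Let $A^h_a$ be the product of $Z$ on carrier $c(a)$ of side $h$ with $\prod_iD^{h,i}_{x^a_i}$.
4. Form $E\subseteq[M]^2$ by including each pair independently with probability $r/R$. The expected size of $E$ is $m$.
5. Output the set $T$ of those strings $P_{a_1a_2}=A^1_{a_1}A^2_{a_2}$, $(a_1,a_2)\in E$, that have weight at most $k$.

The strings $D^{h,i}_u$ and $D^{h,i}_v$ anticommute exactly when $\xi^{h,i}_{uv}=1$. The commutation bit of $P_{a_1a_2}$ and $P_{b_1b_2}$ is therefore

$$\sum_{h,i}\xi^{h,i}_{x^{a_h}_i,\,x^{b_h}_i}\pmod 2.\tag{1}$$

**Claim 2.** *There are constants $c_0$, $\rho_0/N\ge3$ and $\rho/N\ge\rho_0/N$ such that, with high probability:*

*(a) $m/2\le|E|\le2m$.*

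*(b) For $a\ne b$, the vertices $x^a_i$ and $x^b_i$ are equal or adjacent for fewer than $c_0$ values of $i$.*

*(c) Any $\rho_0$ labels take more than $\beta N$ distinct values $x^a_i$ in at least $\theta r$ coordinates $i$.*

*(d) Any $\rho$ pairs of $E$ contain at least $\rho_0$ distinct labels on one of the two sides.*

*Proof.* Part (a) follows from Chebyshev's inequality. Part (b) fails with probability at most $M^2(54r/n)^{c_0}$. This is small for large $c_0$, since $M\le Q^{O(1)}$ and $n\ge Q^\eta$.

If (c) fails, there are at least $(1-\theta)r$ coordinates $i$, and sets $S_i\subseteq V$ of size at most $\beta N$, such that $\rho_0$ labels have $x^a_i\in S_i$ in all these coordinates. The probability of this is at most

$$2^r2^{rN}\Big(\frac{eM\beta^{(1-\theta)r}}{\rho_0}\Big)^{\rho_0}\le4^{rN}(kw\kappa^r)^{\rho_0}\le4^{rN}k^{-\rho_0}.$$

Since $4^r=k^{O(1)}$, this is small once $\rho_0/N$ is a large enough integer.

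If (d) fails, some product of two sets of $\rho_0$ labels contains $\rho$ pairs of $E$. The probability of this is at most

$$\binom M{\rho_0}^2\Big(\frac{e\rho_0^2r}{\rho wN}\Big)^\rho\le k^{O(\rho_0)}k^{-\eta\rho/2}.$$

This is small once $\rho/\rho_0$ is a large enough integer. ∎

Since $r\ge c_0$, part (b) implies that the tuples are distinct, and hence that different pairs give different strings.

A string $P_{a_1a_2}$ has $2r+2\le k/2$ factors $Z$. Its expected number of factors $X$ is at most $2r\cdot53Bp=0.0106k$. By Markov's inequality, it is discarded in step 5 with probability at most $0.022$. A second application of Markov's inequality shows that, with probability at least $0.95$, at most half the pairs are discarded. Together with Claim 2 this gives

$$|T|\ge|E|/2\ge m/4.\tag{2}$$

### B.3 Satisfiable instances

**Claim 3.** *If $\varphi$ is satisfiable, then $\mathrm{opt}(T)\le620m$ with probability at least $0.95$.*

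*Proof.* Partition $V$ into six independent sets of size $N/6$. The *type* of a label $a$ is the element of $[6]^r$ that lists the sets containing $x^a_1,\dots,x^a_r$. Its *position* is its rank among the labels with the same carrier index and the same type.

The number of other such labels is binomial, with mean and variance below $k$. By Chebyshev's inequality, the position exceeds $2k$ with probability at most $1/k$. Resolve all targets involving such a label by ladders. Their expected cost is at most $6k\cdot2m/k=12m$.

For each of the $36^r$ pairs of types $(\tau_1,\tau_2)$, proceed as follows.

1. In register $(h,i)$, let $I$ be the independent set specified by coordinate $i$ of $\tau_h$. Apply $H$ to every qubit outside $I$. Then apply a CNOT from $v$ to $u$ whenever $u\in I$, $v<u$ and $\xi^{h,i}_{uv}=1$. All these controls lie outside $I$, so $D^{h,i}_u$ becomes $Z_u$ for every $u\in I$.
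2. For each pair of positions $(j_1,j_2)\in[2k]^2$, do the following.
   - For each side $h$ and each label $a$ of type $\tau_h$ and position $j_h$, apply CNOTs from the $r$ qubits $x^a_i$ of side $h$ to carrier $c(a)$ of that side. These labels have distinct carriers. So this takes at most $2rR$ gates and turns each $A^h_a$ into $Z$ on its carrier.
   - Every target with these types and positions is now a product of two $Z$'s. Resolve it with one CNOT, and undo that CNOT.
   - Undo the CNOTs onto the carriers.
3. Undo step 1.

Let $|\xi|$ be the number of bits equal to $1$. Its expectation is at most $53rNBp\le kN/100$. The procedure uses at most

$$36^r\big(4rN+2|\xi|+16k^2rR\big)+2|E|$$

gates, which is at most $19m$ in expectation. Including the ladders, the expected cost is at most $31m$. Markov's inequality finishes the proof. ∎

### B.4 Unsatisfiable instances

Let $Y\subseteq E$ have size $\rho$. We say that $Y$ *sees* the bit $\xi^{h,i}_{uv}$, for an edge $uv$ of $G'$, if both $u$ and $v$ belong to $\{x^{a_h}_i:(a_1,a_2)\in Y\}$. Put $\gamma=\theta\delta/12$, and call $Y$ *rich* if it sees at least $\gamma rNB$ bits. Richness does not depend on the values of the bits.

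The next claim holds whether or not $\varphi$ is satisfiable.

**Claim 4.** *There is a constant $c_1>0$ such that the following holds with high probability, for $L=\lfloor c_1kN\rfloor$. No relaxed conversion resolves all the strings of a rich set within a stretch of at most $L$ two-qubit gates.*

*Proof.* Fix the tuples and $E$ so that Claim 2(a,b) holds, and fix a rich set $Y$, listed lexicographically. By (1), its commutation matrix is an $\mathbb F_2$-linear function of $\xi$.

By Claim 2(b), every row of this linear map has at most $2c_0$ nonzero entries. Every bit seen by $Y$ gives a nonzero column. A basis of the rows meets every nonzero column, so the rank is at least $\gamma rNB/(2c_0)$.

Choose a set $\mathcal X$ of at least this many bits with independent columns, and condition on all other bits. Each commutation matrix now arises from at most one assignment to $\mathcal X$. The expected number of ones in $\mathcal X$ is

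$$\mu=p|\mathcal X|\ge c_2kN,\qquad c_2=\frac{\gamma}{2\cdot10^4c_0}.$$

Fewer than $\mu/2$ ones occur with probability at most $e^{-\mu/8}$. Any one assignment with at least $\mu/2$ ones has probability at most $p^{\mu/2}\le Q^{-\varepsilon\mu/4}$. Hence the commutation matrix of $Y$ occurs in $\mathcal F(L,\rho)$ with probability at most

$$e^{-\mu/8}+|\mathcal F(L,\rho)|\,Q^{-\varepsilon\mu/4}.\tag{3}$$

Take $c_1=\varepsilon c_2/(32C_0)$. For large $k$ we have $L+\rho\le2c_1kN\le Q^2$, so $|\mathcal F(L,\rho)|\le Q^{\varepsilon c_2kN/8}$. Thus (3) is $e^{-\Omega(kN)}$.

There are at most $(2em/\rho)^\rho=e^{O(N\ln k)}$ sets $Y$, so a union bound applies. The factors $Z'$ on the ancillas do not change a commutation matrix. The claim now follows from Lemma 1. ∎

*Proof of Theorem 1.* Algorithm 1 runs in time $\mathrm{poly}(Q)$. The satisfiable case follows from Claim 3 and (2).

Suppose $\varphi$ is unsatisfiable, and let $Y\subseteq E$ have size $\rho$. By Claim 2(c,d), on one side $Y$ uses more than $\beta N\ge\alpha(G)B+\delta N/12$ vertices in each of at least $\theta r$ registers. By Claim 1, $Y$ is rich.

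Given a relaxed conversion, list the targets by their time of resolution and cut the list into $\lfloor|T|/\rho\rfloor$ consecutive groups of size $\rho$. The stretches spanned by different groups share no gate. By Claim 4, each contains more than $L$ two-qubit gates. Therefore

$$\mathrm{opt}_\infty(T)\ge\lfloor|T|/\rho\rfloor\,L=\Omega(k|T|).$$

In either case the failure probability is at most $0.1+o(1)$. ∎

### B.5 Fixed orders

*Proof of Theorem 3.* Run Algorithm 1 with $G_0=K_{5,5}$. Claims 2–4 and (2) hold together with probability at least $0.8$.

Fix $E$ satisfying Claim 2(a,d), and fix $Y\subseteq E$ of size $\rho$. It contains at least $3N$ distinct labels on one side. Independently in each coordinate, their tuples take fewer than $N/3$ values with probability at most $2^N3^{-3N}\le13^{-N}$.

If this happens in fewer than $r/2$ coordinates, then $Y$ is rich, by Claim 1 and $\alpha(G)\le n/6$. So $Y$ fails to be rich with probability at most $2^r13^{-rN/2}\le3^{-rN}$. By Markov's inequality, with high probability at most a fraction $2^{-rN}$ of the $\rho$-subsets of $E$ are not rich.

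Fix an outcome with all these properties. Since $|T|\ge|E|/2$ and $|E|\ge6\rho$, we have $\binom{|E|}\rho\le3^\rho\binom{|T|}\rho$. Cut a uniformly random ordering of $T$ into consecutive groups of size $\rho$. Some group fails to be rich with probability at most

$$2m\,3^\rho\,2^{-rN}\le2^{-N}\le2^{-\sqrt Q}.$$

For every other ordering, Claim 4 gives the lower bound as in the previous proof. ∎

## Appendix C: Commuting targets

In this appendix, "with high probability" refers to $Q\to\infty$. The notation is independent of Appendix B.

### C.1 Covering by hyperplanes

Write $\varphi$ with NAND gates and add two unused inputs. Number its wires $1,\dots,\nu-1$. Choose $q=2^t$ with $Q^2\le q<2Q^2$. Let $\mathcal L$ be the space of symmetric matrices over $\mathbb F_q$, indexed by $0,\dots,\nu-1$, that satisfy

$$X_{ii}=X_{0i}\ \text{ for each wire } i,\qquad X_{0,\mathrm{out}}=X_{00},$$

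$$X_{ij}=X_{00}+X_{0l}\ \text{ for each gate } l=\mathrm{NAND}(i,j).$$

The off-diagonal entry between the two unused inputs is unconstrained, so $\mathcal L\neq0$.

A symmetric matrix of rank one is a multiple of some $yy^{\mathsf T}$. If it lies in $\mathcal L$, then $y_i^2=y_0y_i$ for all $i$, which forces $y_0\ne0$. After scaling to $y_0=1$, the equations say that $y$ lists the wire values of an accepting computation. Thus $\mathcal L$ contains a matrix of rank one exactly when $\varphi$ is satisfiable.

Consider the $\nu\times2\nu$ matrices $(X_1\,|\,X_2)$ with $X_1,X_2\in\mathcal L$. Parametrize them as $X(z)$ by an $\mathbb F_2$-linear bijection from $\mathbb F_2^n$, where $2t\le n\le2\nu^2t$. For $a\in\mathbb F_q^{2\nu}$ define

$$W_a=\{z:X(z)a=0\}^\perp\subseteq\mathbb F_2^n .$$

For $z\ne0$, the space $W_a$ lies in the hyperplane $z^\perp$ exactly when $X(z)a=0$.

**Claim 5.** *If $\varphi$ is satisfiable, there are $q+1$ hyperplanes such that every $W_a$ lies in one of them. Otherwise, each hyperplane contains $W_a$ for at most a fraction $q^{-2}$ of all $a$.*

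*Proof.* Suppose $yy^{\mathsf T}\in\mathcal L$ with $y\neq0$. Take the matrices $(\lambda_1yy^{\mathsf T}\,|\,\lambda_2yy^{\mathsf T})$, one for each point $\lambda=(\lambda_1:\lambda_2)$ of the projective line over $\mathbb F_q$. For $a=(a',a'')$, the equation $\lambda_1\,y\cdot a'+\lambda_2\,y\cdot a''=0$ has a solution $\lambda$, and the corresponding matrix annihilates $a$.

If $\varphi$ is unsatisfiable, every nonzero $X(z)$ has rank at least two. Its kernel then has density at most $q^{-2}$. ∎

### C.2 The reduction

Set

$$B=\Big\lfloor\frac Q{n-3/4}\Big\rfloor,\qquad h=\lfloor B/4\rfloor,\qquad s=40nt,\qquad\pi=s/B,\qquad m=qQ^2 .$$

For large $C$ we have $s\le Q^{\varepsilon/6}$ and $B\ge4s$. It follows that

$$(n-1)B\le Q-h,\qquad Q+2h\le nB\le2Q.\tag{4}$$

**Algorithm 2.**

1. Independently for each $j\in[m]$, draw a uniform $a_j\in\mathbb F_q^{2\nu}$ and a vector $x_j\in(\mathbb F_2^n)^B$. Each of the $B$ blocks of $x_j$ is independently *active* with probability $\pi$. Active blocks are independent uniform elements of $W_{a_j}$, and the other blocks are zero.
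2. Draw a uniform linear map $\Pi:(\mathbb F_2^n)^B\to\mathbb F_2^Q$. Let $P_j$ be the diagonal Pauli string with support $\Pi x_j$.
3. Output $m$ and the set $T$ of non-identity strings among the $P_j$.

### C.3 Satisfiable instances

**Claim 6.** *If $\varphi$ is satisfiable, then with high probability $T$ has a CNOT circuit as described in Theorem 2.*

*Proof.* Let $K_\lambda$ be the hyperplanes of Claim 5. Assign each $j$ to a hyperplane containing $W_{a_j}$, by a rule that depends only on $a_j$. Let $m_\lambda$ be the number of indices assigned to $K_\lambda$.

By (4), $\Pi$ is injective on all the spaces $K_\lambda^B$, except with probability at most $(q+1)2^{-h}$. A binomial variable $X$ with mean $\mu$ satisfies $\mathbb E\,2^X\le e^\mu$. By Markov's inequality and a union bound, two further statements hold with high probability:

- every $x_j$ has at most $2s$ active blocks;
- for every $\lambda$, each block is active for at most $2\pi m_\lambda+s$ of the indices assigned to $K_\lambda$.

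Fix $\lambda$ and place a basis of $K_\lambda$ in each block. The images of these vectors under $\Pi$ are independent. Every invertible linear map has a CNOT circuit of depth $O(Q)$, and hence of size $O(Q^2)$ [22]. Such a circuit sends the corresponding strings to distinct single-qubit $Z$'s.

Each block now occupies its own $n-1$ qubits, and each assigned $P_j$ is supported on its active blocks. Resolve it by a ladder with at most $4sn$ CNOTs. Then undo the change of basis and continue with the next $\lambda$. The total size is

$$O(qQ^2+msn)\le mQ^\varepsilon .$$

Ladders with no common active block can run in parallel. Each ladder for $\lambda$ conflicts with at most $2s(2\pi m_\lambda+s)$ others. Greedy colouring gives total depth

$$O\big(qQ+s^2n(\pi m+qs)\big)=O(s^3n^2m/Q)\le mQ^{\varepsilon-1}.\qquad∎$$

### C.4 Unsatisfiable instances

**Claim 7.** *If $\varphi$ is unsatisfiable, then with high probability any $11Q$ indices contain $Q+h$ indices whose vectors $x_j$ are linearly independent.*

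*Proof.* We first show that every fixed subspace $U$ of codimension at least $h$ satisfies

$$\Pr[x_j\in U]\le3q^{-2}.\tag{5}$$

Let $J$ be the set of blocks $b$ such that $U^\perp$ contains a vector whose last nonzero block is $b$. Then $h\le\dim U^\perp\le n|J|$. For each $b\in J$, fix such a vector and let $z_b\ne0$ be its last nonzero block.

By Claim 5 and Markov's inequality, with probability at least $1-2q^{-2}$ at least half of the $b\in J$ have $W_{a_j}\not\subseteq z_b^\perp$. Fix such an $a_j$ and reveal the blocks of $x_j$ in increasing order. At each of these $b$, membership in $U$ prescribes the inner product of the block with $z_b$, given the earlier blocks. The prescribed value occurs with probability at most $1-\pi/2$. As $h\ge B/5$, all prescribed values occur with probability at most

$$(1-\pi/2)^{h/(2n)}\le e^{-s/(20n)}\le q^{-2}.$$

This proves (5).

Now suppose $11Q$ of the vectors span a space $U$ of codimension at least $h$. By (4), some $2Q$ of them already span $U$, and the other $9Q$ lie in $U$. Since $m\le2Q^4$ and $m\le q^2$, the probability of this is at most

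$$m^{2Q}\binom m{9Q}(3q^{-2})^{9Q}\le(2Q^4)^{2Q}Q^{-9Q}=(4/Q)^Q .$$

Otherwise, every $11Q$ of the vectors span more than $nB-h\ge Q+h$ dimensions. ∎

*Proof of Theorem 2.* Algorithm 2 runs in time $\mathrm{poly}(Q)$, and Claim 6 covers the satisfiable case. Suppose $\varphi$ is unsatisfiable, and fix vectors $x_j$ that satisfy Claim 7. Put

$$L=\Big\lfloor\frac{hQ}{8C_0\log_2Q}\Big\rfloor .$$

Since $h\gg\log Q$, we have $L+Q+h\le hQ/(4C_0\log_2Q)\le Q^2$. Lemma 1 then gives $|\mathcal F(L,Q+h)|\le2^{hQ/2}$.

Consider $Q+h$ indices whose vectors $x_j$ are linearly independent. Their images under $\Pi$ are independent and uniform in $\mathbb F_2^Q$. The relation space of the strings $P_j$ always has dimension at least $h$. Any prescribed $h$ independent relations hold with probability $2^{-hQ}$. So the pattern of these strings lies in $\mathcal F(L,Q+h)$ with probability at most $2^{-hQ/2}$.

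There are at most $m^{2Q}=2^{O(Q\log Q)}$ such sets of indices. With high probability, none of them has its pattern in $\mathcal F(L,Q+h)$.

A relaxed conversion of $T$ without ancillas assigns a time of resolution to every index $j\in[m]$, where identity strings receive time $0$. Order the indices by this time and cut them into consecutive groups of size $11Q$. By Claim 7 and Lemma 1, the stretch spanned by each group contains more than $L$ two-qubit gates. Therefore

$$\mathrm{opt}_0(T)\ge\Big\lfloor\frac m{11Q}\Big\rfloor L=\Omega\Big(\frac{mQ}{n\log Q}\Big)\ge mQ^{1-\varepsilon}.\qquad∎$$
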